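# The Cost of Trimming on the Determinant in Short $T$ Heterogeneous Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trimmed estimators of average effects in short panels judge each individual estimate by the determinant of its regressors. This paper shows that doing so can carry a curse of dimensionality. We consider static panels without time effects, with $p\ge2$ regressors and $T=p+1$ periods. Slopes have bounded conditional means. Errors have zero conditional means and bounded conditional variances, and may be skewed. Suppose the regressors are Gaussian with a unit-specific variance distributed as $\chi^2_\kappa$, where $1<\kappa<p$. Then the minimax rate among all estimators, linear or not, that use only the individual estimates and the determinants is exactly $n^{\kappa/(2\kappa+p)}$. The minimax rate from the full data is $n^{1/3}$. The first rate is attained by the trimmed mean group estimator of Pesaran and Yang with a new threshold, and the second by trimming on the smallest eigenvalue. These are special cases of exact exponents for a family of regressor distributions indexed by two tail indices. Along a subsequence, the lower bound also holds at a single data generating process that satisfies the assumptions of Pesaran and Yang. For linear estimators it holds in mean square under Gaussian errors.

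## 1 Introduction

When slopes are correlated with the regressors, the fixed effects estimator is in general inconsistent for their mean. The mean group (MG) estimator of Pesaran and Smith (1995) avoids this problem by averaging individual least squares estimates. If the time dimension $T$ is close to the number of coefficients, however, some of these estimates are so imprecise that their average need not have moments (Chamberlain, 1992).

The standard remedy uses the determinant $d_i$ of the within-unit moment matrix of the regressors. Graham and Powell (2012) discard units with small $d_i$. They approach the rate $n^{1/3}$ when the signed determinant has a bounded positive density at zero. Sasaki and Ura (2026) and Chen, Jin and Ren (2026) correct the trimming bias by polynomial regression on the determinant, assuming that the mean slope is a smooth function of it.

Pesaran and Yang (2023), henceforth PY, shrink the units with small $d_i$ instead. If $1/d_i$ has tail index $\alpha_d$, their trimmed mean group (TMG) estimator has any convergence exponent below $\alpha_d/(1+2\alpha_d)$. They stress that $d_i$ carries information on precision which is ignored by methods for heavy-tailed means, such as that of Peng (2001).

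In the absence of time effects, all four panel estimators are functions of the individual estimates and the determinants. We ask how far any estimator built from these two ingredients can go, and how much it loses against the full data.

The answer involves a second tail index, $\alpha_\lambda$, that of the reciprocal of the smallest eigenvalue. For $\alpha_\lambda<1$ and $x\ge0$, define the increasing function

$$\rho(x)=\frac{x}{1+2x-\alpha_\lambda}. \tag{1.1}$$

Suppose that slopes have bounded conditional means, and that errors are restricted only by zero conditional means and bounded conditional variances. Let there be $p\ge2$ regressors and $T=p+1$ periods, and let the regressors satisfy the tail and density conditions of Section 2. We prove that the minimax convergence exponents are as follows.

| Information used | Minimax exponent |
|---|---|
| Individual estimates | $\rho(\max\{0,\alpha_\lambda-\frac12\})$ |
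| Individual estimates and determinants | $\rho(\max\{\alpha_d,\alpha_\lambda-\frac12\})$ |
| All the data | $\rho(\alpha_\lambda)$ |

The middle row is the main result. It shows that the exponent of PY can be raised without changing their estimator. It also shows that no use of the same ingredients beats the better of TMG and untrimmed MG.

The gap to the last row can be large. For Gaussian regressors whose variance is exponentially distributed across units, and $p\ge3$, the last two exponents are $2/(4+p)$ and $1/3$. Thus a scalar summary of the regressors produces the rate of a $p$-dimensional nonparametric regression, while the rate from the full data does not depend on $p$.

We know of no earlier lower bound for estimators based on the determinant. Its proof passes a shift in the mean along a chain of units with equal determinants and decreasing precision, in such a way that every link but the last is unobservable.

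The other ingredients are closer to existing work. Hiding a shift in rare large observations is standard for heavy-tailed means (Devroye et al., 2016). The first and last rows of the table are benchmarks in the spirit of that work and of Khan and Tamer (2010). Our eigenvalue weights are the minimax linear weights of de Chaisemartin (2021), which build on Donoho (1994), applied to the variance bound given by the smallest eigenvalue. Chernozhukov et al. (2026) regularize the whole moment matrix by ridge regression, so their estimator lies outside the class covered by our main bound.

Section 2 states the model. Section 3 derives upper bounds and Section 4 lower bounds. Section 5 examines fixed data generating processes and the role of skewness, and Section 6 concludes. Proofs are collected in a mathematical appendix.

**Notations:** $c$ and $C$ are positive finite constants that may change between appearances. They may depend on the distribution of the regressors and on fixed parameters, but not on $n$ or the rest of the data generating process. We write $f\asymp g$ if $cg\le f\le Cg$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the adjugate by $\operatorname{adj}$. Our $p$ and $\alpha_d$ are the $k'$ and $\alpha_p$ of PY.

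## 2 Heterogeneous linear panel data models

Consider

$$y_i=\mu_i\tau_T+X_i\beta_i+u_i,\qquad i=1,\dots,n, \tag{2.1}$$

where $\tau_T$ is a vector of ones, $\mu_i$ is an unrestricted fixed effect, $X_i$ is $T\times p$, and $T\ge k=p+1$ is fixed. The parameter of interest is $\beta_0=E(\beta_i)$.

Let $K$ be a $T\times(T-1)$ matrix whose columns are orthonormal and orthogonal to $\tau_T$. Set

$$Z_i=K'X_i,\qquad \Psi_i=Z_i'Z_i,\qquad d_i=\det\Psi_i,\qquad \lambda_i=\lambda_{\min}(\Psi_i).$$

The individual estimates are

$$\hat\beta_i=\Psi_i^{-1}Z_i'K'y_i=\beta_i+\xi_i,\qquad \xi_i=\Psi_i^{-1}Z_i'K'u_i. \tag{2.2}$$

When $T=k$, the signed determinant is $D_i=\det Z_i$, which is a constant multiple of $\det(\tau_T,X_i)$.

**Assumption 1 (errors and random coefficients).** Units are independently and identically distributed. (a) $E(u_i|X_i)=0$ and $E(u_iu_i'|X_i)\preceq3I_T$. (b) The function $b(X_i)=E(\beta_i|X_i)$ satisfies $\|b(X_i)\|\le1$ and $E\|\beta_i-b(X_i)\|^2\le1$.

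The numerical bounds affect constants only. Throughout, the distribution of $X_i$ is held fixed, and $\mathcal P_0$ is the set of data generating processes (DGPs) with that distribution which satisfy Assumption 1. For an integer $s\ge1$, the subset $\mathcal P_s$ requires $b$ to have continuous partial derivatives up to order $s$, all bounded by one.

**Assumption 2 (tail indices).** $\Psi_i$ is almost surely nonsingular. There are $\alpha_d>0$ and $\alpha_\lambda\in(0,1)$ such that, for $0<h\le1$,

$$P(d_i\le h)\asymp h^{\alpha_d},\qquad P(\lambda_i\le h)\ge ch^{\alpha_\lambda},\qquad E\big[(1+\|\operatorname{adj}\Psi_i\|)1\{\lambda_i\le h\}\big]\le Ch^{\alpha_\lambda}.$$

**Remark 1.** Since $\lambda_i^p\le d_i=\lambda_i\|\operatorname{adj}\Psi_i\|$, Assumption 2 implies $\alpha_\lambda/p\le\alpha_d\le\alpha_\lambda$. The two indices coincide when $p=1$.

The main lower bound concerns populations in which a unit can move slowly in all its regressors at once.

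**Assumption 3 (joint slow movers).** $T=k$, $p\ge2$, and $\alpha_\lambda/p<\alpha_d<\alpha_\lambda<1$. The matrix $Z_i$ has a density $f$ which, almost everywhere in a neighbourhood of $Z=0$, satisfies

$$f(Z)\asymp|\det Z|^{2\alpha_\lambda-1}\,\|Z\|^{-2p(\alpha_\lambda-\alpha_d)-p(p-1)}.$$

**Example 1.** Let $T=k$ and $x_{it}=\mu_{ix}+\sigma_ie_{it}$, where $e_{it}\sim IIDN(0,I_p)$. Let $\sigma_i^2\sim\chi^2_\kappa$ be independent of the $e_{it}$, with $1<\kappa<p$. Then Assumptions 2 and 3 hold with

$$\alpha_\lambda=1/2,\qquad \alpha_d=\kappa/(2p).$$

For $\kappa=2$, each within-unit change in a regressor has a Laplace distribution.

Lemma A.3 verifies this example. It also shows that every pair of indices allowed by Assumption 3 occurs in a distribution satisfying Assumptions 2 and 3.

We say that $\tilde\beta$ *attains the exponent* $\rho$ on a set $\mathcal P$ of DGPs if

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P\big(\|\tilde\beta-\beta_0\|>Mn^{-\rho}\big)=0.$$

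A class of estimators *cannot beat* $\rho$ on $\mathcal P$ if there is $c>0$ such that, for all large $n$, each of its members satisfies

$$\sup_{P\in\mathcal P}P\big(\|\tilde\beta-\beta_0\|\ge cn^{-\rho}\big)\ge1/4.$$

The *minimax exponent* of a class is one that some member attains and the class cannot beat. Estimators may depend on the distribution of $X_i$.

## 3 Convergence rates of trimmed mean group estimators

For weights $w_i\in[0,1]$, let $\hat\beta_w=\sum_iw_i\hat\beta_i/\sum_iw_i$. The MG estimator has $w_i=1$. The TMG estimator with threshold $a_n$ has $w_i=\min\{1,d_i/a_n\}$. We also consider the eigenvalue-trimmed estimator, with

$$w_i=\min\{1,\lambda_i/\hat h\},\qquad\text{where }\hat h\text{ solves }\sum_{i=1}^n\max\{\hat h-\lambda_i,0\}=1. \tag{3.1}$$

This estimator requires no knowledge of either tail index.

**Theorem 1 (Upper bounds).** *Let $T\ge k$ and suppose Assumption 2 holds. Then on $\mathcal P_0$:*

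*(a) the TMG estimator with $a_n=n^{-1/(1+2\alpha_d-\alpha_\lambda)}$ attains $\rho(\alpha_d)$;*

*(b) if $\alpha_\lambda>1/2$, the MG estimator attains $\rho(\alpha_\lambda-\frac12)=1-1/(2\alpha_\lambda)$;*

*(c) the estimator (3.1) attains $\rho(\alpha_\lambda)=\alpha_\lambda/(1+\alpha_\lambda)$.*

The proof is in sub-section A.2.1.

**Remark 2.** PY bound the variance of TMG by $O(n^{-1}a_n^{-1})$, which corresponds to setting $\alpha_\lambda=0$ in (1.1). Inequality (A.4) below gives $O(n^{-1}a_n^{\alpha_\lambda-1})$. In particular, under Assumptions 1 and 2 the limiting variance in their Theorem 1 is zero, and their rate is conservative.

**Remark 3.** Section 7 of PY applies TMG to a subset of the coefficients. For the single coefficient $j$ this trims on $1/(\Psi_i^{-1})_{jj}$, which is at least $\lambda_i$. With the threshold $n^{-1/(1+\alpha_\lambda)}$, the calculation in the proof of (c) gives the exponent $\rho(\alpha_\lambda)$ for that coefficient. The next section therefore implies that trimming coefficient by coefficient can change the rate.

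**Remark 4.** PY assume that $E(\beta_i|d_i)$ is bounded and that $\beta_i$ has bounded fourth moments, but not that $b$ is bounded. In that case, take $w_i=\min\{1,\lambda_i/h\}$. Hölder's inequality gives $\|Ew_i(\beta_i-\beta_0)\|\le Ch^{3\alpha_\lambda/4}$, and the variance bound is unchanged. The choice $h=n^{-2/(2+\alpha_\lambda)}$ then yields the exponent $3\alpha_\lambda/(4+2\alpha_\lambda)$. In Example 1 this is $3/10$ for every $p$.

## 4 Lower bounds

### 4.1 Estimators based on the determinant

For $T=k$, call an estimator *determinant-based* if it is a measurable function of $\{(\hat\beta_i,D_i)\}_{i=1}^n$. This class includes thresholds chosen from the data, estimated tail indices, local polynomial corrections, and any robust nonlinear treatment of the $\hat\beta_i$.

**Theorem 2 (Lower bound for determinant-based estimators).** *Suppose Assumption 3 holds. Let $s\ge0$ be an integer and set*

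$$x_s=\max\Big\{\alpha_d+\frac{s}{2p},\ \alpha_\lambda-\frac12\Big\}.$$

*Then determinant-based estimators cannot beat $\rho(x_s)$ on $\mathcal P_s$. This remains true if they may also use the eigenvector of each $\Psi_i$ that belongs to $\lambda_i$.*

The proof is in sub-section A.2.2.

To see the difficulty, consider units with $d_i$ of order $a$. Some are quiet in all directions, with $\lambda_i$ of order $a^{1/p}$. They have probability of order $a^{\alpha_d}$, and they determine the trimming bias. Others are nearly collinear, with $\lambda_i$ of order $a$. They have the much smaller probability $a^{\alpha_\lambda}$, but they determine the variance. A weight that depends on $d_i$ must treat the two groups alike.

A nonlinear estimator could try to separate the groups by the size of $\hat\beta_i$, and the proof must rule this out. We shift the mean slope of the quiet units by tilting the distribution of their largest estimates. Slightly less precise units cancel this tilt with an opposite tilt of their smallest estimates. They keep their own mean unchanged by tilting their largest estimates, which passes the shift to the next group. After about $\log n$ steps the only visible change is in the nearly collinear units, where it is too small to detect.

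### 4.2 Two benchmarks

**Proposition 1 (No information and full information on precision).** *(a) Under Assumption 3, estimators that use only $\{\hat\beta_i\}_{i=1}^n$ cannot beat $\rho(\max\{0,\alpha_\lambda-\frac12\})$ on $\mathcal P_0$.*

*(b) Under Assumption 2, with $T\ge k$, estimators that use all the data cannot beat $\rho(\alpha_\lambda)$ on $\mathcal P_0$.*

The proof is in sub-section A.2.3. When $\alpha_\lambda\le1/2$, part (a) says that no function of the individual estimates is uniformly consistent.

### 4.3 The minimax exponents

Theorems 1 and 2 and Proposition 1 combine to give the following result. The exponent zero is attained by a constant.

**Theorem 3 (The value of the determinant).** *Suppose Assumptions 2 and 3 hold. On $\mathcal P_0$, the minimax exponents are:*

- *$\rho(\max\{0,\alpha_\lambda-\frac12\})$ for functions of the individual estimates;*
- *$\rho(\max\{\alpha_d,\alpha_\lambda-\frac12\})$ for determinant-based estimators;*
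- *$\rho(\alpha_\lambda)$ for all estimators.*

*The second is strictly smaller than the third. It equals the first if and only if $\alpha_d\le\alpha_\lambda-\frac12$.*

In the last case the determinants add nothing to the rate, and untrimmed MG is rate-optimal among determinant-based estimators. At the other extreme, if Assumption 2 holds with $\alpha_d=\alpha_\lambda$, Theorem 1(a) and Proposition 1(b) show that TMG is rate-optimal among all estimators.

**Example 2.** In Example 1, the minimax exponent on $\mathcal P_0$ is $\kappa/(2\kappa+p)$ for determinant-based estimators and $1/3$ for all estimators. For $\kappa=2$ the exponents are as follows.

| | $p=3$ | $p=4$ | $p=6$ | $p=8$ | general $p\ge3$ |
|---|---|---|---|---|---|
| Supremum of the exponents in PY | 1/5 | 1/6 | 1/8 | 1/10 | $1/(p+2)$ |
| Best determinant-based | 2/7 | 1/4 | 1/5 | 1/6 | $2/(p+4)$ |
| Best overall | 1/3 | 1/3 | 1/3 | 1/3 | $1/3$ |

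On $\mathcal P_s$, determinant-based estimators cannot beat

$$\frac{\kappa+s}{2(\kappa+s)+p}.$$

This is below $1/3$ whenever $p>\kappa+s$. For such $p$, no determinant-based estimator can use $s$ derivatives of $b$ to match the estimator (3.1), which uses none.

**Remark 5.** There is no conflict with the faster rates of Sasaki and Ura (2026) and Chen, Jin and Ren (2026). They assume that $E(\beta_i|D_i)$ is smooth up to $D_i=0$. For quiet units, $|D_i|$ is of the order of the $p$-th power of the volatility. Hence $s$ derivatives in $X_i$ allow changes of order $|D_i|^{s/p}$ in the mean slope. Example 2 shows that smoothness in the regressors cannot replace their assumption.

## 5 Fixed data generating processes and the role of skewness

The asymptotic results of PY hold the DGP fixed as $n$ grows. The lower bound survives in that setting.

**Theorem 4 (Lower bound at a fixed DGP).** *Suppose Assumption 3 holds. There is $c>0$ such that, for every sequence $\tilde\beta_n$ of determinant-based estimators, some $P\in\mathcal P_0$ not depending on $n$ satisfies*

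$$\limsup_{n\to\infty}P\big(\|\tilde\beta_n-\beta_0\|\ge cn^{-\rho(x_0)}\big)\ge1/4.$$

*For the regressors of Example 1, $P$ can be chosen to satisfy Assumptions 1, 2(a), 5 and 6 of PY, under which their Theorem 1 is stated.*

The proof is in sub-section A.2.4.

The errors used in these lower bounds are skewed, in a way that depends on $X_i$. Such errors are allowed by PY, and they are not needed for the estimators in current use. Call a determinant-based estimator *linear* if it has the form $w_0+\sum_iW_i\hat\beta_i$, where the vector $w_0$ and the matrices $W_i$ depend only on $D_1,\dots,D_n$. Without time effects, the estimators of Graham and Powell, Sasaki and Ura, Chen, Jin and Ren, and PY are all linear.

**Proposition 2 (Gaussian errors).** *Suppose Assumption 3 holds, and let $s\ge0$ be an integer. There is $c>0$ such that, for all large $n$, every linear determinant-based estimator satisfies*

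$$E\|\tilde\beta-\beta_0\|^2\ge cn^{-2\rho(x_s)}$$

*for some DGP in $\mathcal P_s$ in which $u_i\sim N(0,3I_T)$ is independent of $(X_i,\beta_i)$.*

For nonlinear estimators, the possibility of skewness is essential.

**Proposition 3 (Symmetric errors).** *Suppose Assumption 2 holds. Consider the DGPs in $\mathcal P_0$ for which $\|\beta_i\|\le1$ and $u_i$ is symmetric about zero given $(X_i,\beta_i)$. Clip each coordinate of $\hat\beta_i$ at $\pm n^{1/(2+2\alpha_\lambda)}$. The average of the clipped estimates attains $\rho(\alpha_\lambda)$ on this set.*

Both propositions are proved in sub-section A.2.5. That symmetry can substitute for knowledge of variances is familiar from heteroskedastic mean estimation; see Devroye et al. (2023).

## 6 Conclusions

For the class of panels in Theorem 3, we have found exactly how far trimming on the determinant can be improved. A suitable threshold raises the exponent of the TMG estimator to $\alpha_d/(1+2\alpha_d-\alpha_\lambda)$, and no determinant-based estimator does better than both this and the MG estimator. The remaining gap to $\alpha_\lambda/(1+\alpha_\lambda)$ is closed by trimming on the smallest eigenvalue. It is therefore informative to estimate the tail indices of both $1/d_i$ and $1/\lambda_i$ before choosing a trimming rule.

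Our results concern rates and not constants, and they do not cover time effects. For $s\ge1$ we have proved only a lower bound for determinant-based estimators.

# Mathematical Appendix

We write $\alpha=\alpha_\lambda$ and drop the index $i$ when discussing a single unit. The eigenvalues of $\Psi$ are $\ell_1\le\dots\le\ell_p$, so that $\lambda=\ell_1$. The vector $r$ is a unit eigenvector for $\ell_1$. When $Z$ has a density, $r$ is almost surely unique once we require its first coordinate $r_1$ to be positive.

We use the Jacobian of the singular value decomposition (Muirhead, 1982, Chapters 2 and 3). Under the map $Z=U\operatorname{diag}(\sqrt{\ell_1},\dots,\sqrt{\ell_p})V'$, Lebesgue measure on $p\times p$ matrices is the image of a constant multiple of

$$\prod_j\ell_j^{-1/2}\prod_{j<l}(\ell_l-\ell_j)\;d\ell\,dU\,dV, \tag{A.1}$$

where $dU$ and $dV$ are Haar measures on the orthogonal group.

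## A.1 Lemmas

The first lemma is Le Cam's two-point bound; see Tsybakov (2009, Chapter 2). Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $KL$ be the Kullback–Leibler divergence.

**Lemma A.1.** *Let $P_+$ and $P_-$ be DGPs under which some coordinate of $\beta_0$ differs by $2\Delta$. Suppose an estimator uses one observation per unit, and the two laws of that observation satisfy $nH^2\le1/4$ or $n\,KL\le1/2$. Then the average of $P_\pm(\|\tilde\beta-\beta_0\|\ge\Delta)$ is at least $1/4$.*

**Proof.** Under either condition, the total variation distance between the two laws of the sample is at most $1/2$. An estimate within distance less than $\Delta$ of $\beta_0$ identifies the DGP, and the two error probabilities of any test sum to at least $1/2$. ∎

**Lemma A.2.** *Suppose Assumptions 1 and 2 hold. Let $w_i\in[0,1]$ be functions of $X_1,\dots,X_n$, let $\bar w=n^{-1}\sum_iw_i$, and set*

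$$Q(w)=(1-\bar w)^2+n^{-2}\sum_iw_i^2/\lambda_i.$$

*Then $E\|n^{-1}\sum_iw_i(\hat\beta_i-\beta_0)\|^2\le C\{n^{-1}+EQ(w)\}$. If $w_i=w(X_i)$, then*

$$EQ(w)\le\{E(1-w_i)\}^2+n^{-1}\{1+E(w_i^2/\lambda_i)\}. \tag{A.2}$$

*Moreover, for $0<h\le1$,*

$$E\min\{1/\lambda,1/h\}\le Ch^{\alpha-1}, \tag{A.3}$$

$$E\big[\min\{1,d/h\}^2/\lambda\big]\le Ch^{\alpha-1}. \tag{A.4}$$

**Proof.** With $b_i=b(X_i)$,

$$w_i(\hat\beta_i-\beta_0)=(b_i-\beta_0)-(1-w_i)(b_i-\beta_0)+w_i(\beta_i-b_i)+w_i\xi_i.$$

The averages of the first and third terms have mean square at most $C/n$. The average of the second has norm at most $2(1-\bar w)$. Given the regressors, the $\xi_i$ are independent and centred, with $E(\|\xi_i\|^2|X_i)\le3p/\lambda_i$. This proves the first claim. Inequality (A.2) follows from $\operatorname{Var}(\bar w)\le1/n$.

The left side of (A.3) is at most $1+\int_1^{1/h}P(\lambda<1/y)\,dy\le Ch^{\alpha-1}$. For (A.4), use $d/\lambda=\|\operatorname{adj}\Psi\|$ to obtain

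$$\min\{1,d/h\}^2/\lambda\le h^{-1}\|\operatorname{adj}\Psi\|\,1\{\lambda\le h\}+\min\{1/\lambda,1/h\}.$$

Now apply Assumption 2 and (A.3). ∎

**Lemma A.3.** *Let $p\ge2$, $\alpha/p<\alpha_d<\alpha<1$ and $\kappa=2p\alpha_d$. Let $Z=\sigma Y$, where $\sigma^2\sim\chi^2_\kappa$ is independent of the $p\times p$ matrix $Y$, whose density is proportional to $|\det Y|^{2\alpha-1}\exp(-\|Y\|_F^2/2)$. Then Assumptions 2 and 3 hold. Moreover, $P(d\le h)/h^{\alpha_d}$ has a positive finite limit as $h\to0$, and $d$ has a smooth positive density on $(0,\infty)$.*

Example 1 is the case $\alpha=1/2$.

**Proof.** Put $N=p\alpha+p(p-1)/2$, which exceeds $\kappa/2$. Then

$$f(Z)\propto|\det Z|^{2\alpha-1}\int_0^\infty v^{\kappa/2-N-1}e^{-v/2}e^{-\|Z\|_F^2/(2v)}\,dv.$$

The substitution $v=\|Z\|_F^2v'$ shows that the integral is $\asymp\|Z\|^{\kappa-2N}$ for $\|Z\|\le1$. This is Assumption 3.

By (A.1), the ordered eigenvalues $\zeta_j$ of $Y'Y$ have density proportional to $\prod_j\zeta_j^{\alpha-1}e^{-\zeta_j/2}\prod_{j<l}(\zeta_l-\zeta_j)$. Restricting $\zeta_2,\dots,\zeta_p$ to disjoint intervals above $2$ gives $P(\zeta_1\le h)\ge ch^\alpha$ for $h\le1$. Bounding $\zeta_l-\zeta_j$ by $\zeta_l$ gives

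$$E\Big[\Big(1+\prod_{j\ge2}\zeta_j\Big)1\{\zeta_1\le h\}\Big]\le Ch^\alpha\quad\text{for all }h>0.$$

We have $\lambda=\sigma^2\zeta_1$ and $\|\operatorname{adj}\Psi\|=\sigma^{2(p-1)}\prod_{j\ge2}\zeta_j$. Also $E[(1+\sigma^{2(p-1)})\sigma^{-2\alpha}]<\infty$, because $\kappa>2\alpha$. Conditioning on $\sigma$ proves the two conditions on $\lambda$.

Next, $P(d\le h)=E\,F((h/\det Y'Y)^{1/p})$, where $F$ is the $\chi^2_\kappa$ distribution function. The ratio $F(v)/v^{\kappa/2}$ is bounded and has a positive limit at zero. The eigenvalue density shows that $E(\det Y'Y)^{-\alpha_d}<\infty$, because $\alpha_d<\alpha$. Dominated convergence gives the limit of $P(d\le h)/h^{\alpha_d}$.

Finally, $\log d$ is the sum of $p\log\sigma^2$ and an independent variable. The density of $p\log\sigma^2$ is positive and has bounded derivatives of all orders, so the density of $\log d$ is smooth and positive. ∎

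In the next lemma, densities are taken with respect to Lebesgue measure for the logarithms and uniform measure for $r$ and $\operatorname{sign}D$.

**Lemma A.4.** *Suppose Assumption 3 holds, and let $\gamma=(p\alpha_d-\alpha)/(p-1)$.*

*(a) Let $A$ be a compact subset of $\{0<z_1<\dots<z_p\}$. For all small $q$, the density of $(\log\ell_1,\dots,\log\ell_p,r,\operatorname{sign}D)$ is $\asymp q^{p\alpha_d}$ on $\{\ell/q\in A\}$.*

*(b) There are $c_1\le1\le C_1$ such that the density of $(\log d,\log\lambda,r,\operatorname{sign}D)$ is at least*

$$c\,\lambda^\alpha(d/\lambda)^\gamma\qquad\text{whenever }C_1d\le\lambda\le c_1d^{1/p}.$$

**Proof.** By (A.1) and Assumption 3, when $\ell_p$ is small the density in (a) is

$$\asymp\ \ell_p^{\,p(\alpha_d-\alpha)-p(p-1)/2}\prod_j\ell_j^\alpha\prod_{j<l}(\ell_l-\ell_j). \tag{A.5}$$

This expression is positive for distinct eigenvalues and homogeneous of degree $p\alpha_d$, which proves (a).

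For (b), change variables to $\log d$, $\log\lambda$ and $\log(\ell_{j+1}/\ell_j)$ for $2\le j\le p-1$. This is a nonsingular linear transformation of the log eigenvalues. Restrict each of the ratios to $[2,4]$; when $p=2$ there are no ratios. Then $\ell_2\asymp\ell_p\asymp(d/\lambda)^{1/(p-1)}$.

If $C_1$ is large, $\lambda\ge C_1d$ makes $\ell_p$ small enough for (A.5) to apply. If $c_1$ is small, $\lambda\le c_1d^{1/p}$ gives $\ell_1\le\ell_2/2$. All differences in (A.5) are then of order $\ell_2$, so (A.5) is

$$\asymp\lambda^\alpha\ell_2^{\,p\alpha_d-\alpha}\asymp\lambda^\alpha(d/\lambda)^\gamma.$$

Integrating over the ratios completes the proof. ∎

The last lemma contains the main construction. Define the cells

$$\mathcal C_j=\{4^{-j-1}<\lambda\le4^{-j}\},\qquad j\in\mathbb Z.$$

**Lemma A.5.** *Let $T=k$, and suppose $Z$ has a density. Let $S$ be a function of $Z$ that determines $r$ and has a density with respect to a measure $\nu$. Let $0\le j_0<J$, and let $\vartheta=\vartheta(Z)\in[0,1/2]$ vanish outside $\mathcal C_{j_0}$. Denote by $\pi_j$ and $\delta$ the $\nu$-densities of the measures*

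$$B\mapsto P(\mathcal C_j,\ S\in B)\qquad\text{and}\qquad B\mapsto E[\vartheta r_1\,1\{S\in B\}].$$

*Suppose that*

$$\delta\le2^j\pi_j/4\qquad\text{for }j_0<j\le J. \tag{A.6}$$

*Then there are $P_\omega\in\mathcal P_0$, for $\omega=\pm1$, with the following properties.*

*(i) $\beta_i=\omega\vartheta r_1r$. In particular, the first coordinate of $\beta_0$ is $\omega\Delta$, where $\Delta=E(\vartheta r_1^2)$.*

*(ii) $\frac12I_T\preceq E(uu'|X)\preceq\frac52I_T$, and $u$ has bounded conditional moments of every order.*

*(iii) With the convention $0/0=0$, the two laws of $(S,\hat\beta)$ satisfy*

$$H^2\le2\cdot4^{-J}\int\frac{\delta^2}{\pi_J}\,d\nu.$$

**Proof.** *Step 1: the distribution of the individual estimate.* For a unit in $\mathcal C_j$, define two numbers $m_j$ and $m_{j+1}$ by

$$(m_j,m_{j+1})=\begin{cases}(0,\ \omega\vartheta r_1),&j=j_0,\\[2pt] \big(-\omega\delta(S)/\pi_j(S),\ \omega\delta(S)/\pi_j(S)\big),&j_0<j\le J,\\[2pt] (0,0),&\text{otherwise.}\end{cases}$$

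By (A.6) and $\vartheta\le1/2$, we have $|m_l|\le2^l/4$ for $l=j,j+1$.

Given $X$, draw a vector $\hat\beta$ as follows. With probability $1/2$, draw it from $N(0,\Psi^{-1})$. Allocate the remaining probability to four points:

$$P(\hat\beta=\pm2^lr\,|\,X)=\tfrac18\pm2^{-l-1}m_l,\qquad l=j,j+1. \tag{A.7}$$

These probabilities are nonnegative and sum to $1/2$. The conditional mean of $\hat\beta$ is $(m_j+m_{j+1})r$, which equals $\omega\vartheta r_1r$ in every cell.

*Step 2: the panel.* Set $\mu=0$, $\beta=\omega\vartheta r_1r$ and

$$u=KZ(\hat\beta-\beta)+T^{-1/2}\tau_Te,$$

where $e$ is an independent standard normal variable. Then $E(u|X)=0$, and the least squares estimate (2.2) is the vector $\hat\beta$ drawn in Step 1. This gives (i).

The vector $Z\hat\beta$ is standard normal with probability $1/2$. Otherwise its norm is at most $2^{j+1}\sqrt\lambda\le2$. Its conditional covariance therefore lies between $\frac12I_p$ and $\frac52I_p$, and its conditional moments are bounded. This gives (ii), and $P_\omega\in\mathcal P_0$.

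*Step 3: cancellation.* The Gaussian part of the law of $(S,\hat\beta)$ does not depend on $\omega$, and it gives no mass to the points $\pm2^lr$. These points receive mass only from the cells $\mathcal C_{l-1}$ and $\mathcal C_l$.

Let $j_0<l\le J$. By (A.7), the contributions of these two cells to the $\nu$-density of $\{\hat\beta=\pm2^lr\}$ are

$$\tfrac18\pi_{l-1}\pm2^{-l-1}\omega\delta\qquad\text{and}\qquad\tfrac18\pi_l\mp2^{-l-1}\omega\delta.$$

For $l=j_0+1$, the first expression follows from the definition of $\delta$. Their sum does not depend on $\omega$. For $l\le j_0$ and $l>J+1$, neither contribution depends on $\omega$.

The two laws therefore differ only at $\pm2^{J+1}r$, where the densities are

$$\tfrac18(\pi_J+\pi_{J+1})\pm2^{-J-2}\omega\delta.$$

Applying $(\sqrt v-\sqrt w)^2\le(v-w)^2/(v+w)$ at each of the two points gives (iii). ∎

## A.2 Proofs of propositions and theorems

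### A.2.1 Proof of Theorem 1

If $EQ(w)\le Cn^{-2\rho}$ with $0<\rho\le1/2$, then $\bar w\to1$ in probability. Lemma A.2 and Markov's inequality then show that $\hat\beta_w$ attains $\rho$.

(a) Here $E(1-w_i)\le P(d\le a_n)\le Ca_n^{\alpha_d}$. By (A.2) and (A.4),

$$EQ(w)\le C(a_n^{2\alpha_d}+n^{-1}a_n^{\alpha-1})\le Cn^{-2\rho(\alpha_d)}.$$

(b) Fix $\varepsilon\in(0,1)$. Take $w_i=1\{\lambda_i>h\}$ with $h=(\varepsilon/n)^{1/\alpha}$. With probability at least $1-C\varepsilon$, all the weights equal one, and $\hat\beta_w$ is then the MG estimator. By (A.2) and (A.3), $EQ(w)\le C_\varepsilon n^{-2+1/\alpha}$. Since $\varepsilon$ is arbitrary, the claim follows.

(c) The weights (3.1) satisfy $n(1-\bar w)=1/\hat h$. Hence, at these weights,

$$\partial Q/\partial w_i=2n^{-2}(w_i/\lambda_i-1/\hat h).$$

This derivative is zero if $w_i<1$ and nonpositive if $w_i=1$. Since $Q$ is convex, the weights (3.1) minimize it over $[0,1]^n$.

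Compare them with $w_i^*=\min\{1,\lambda_i/h\}$, where $h=n^{-1/(1+\alpha)}$. We have $E(1-w_i^*)\le Ch^\alpha$ and $w_i^{*2}/\lambda_i\le\min\{1/\lambda_i,1/h\}$. Thus

$$EQ(w)\le EQ(w^*)\le C(h^{2\alpha}+n^{-1}h^{\alpha-1})\le Cn^{-2\rho(\alpha)}.\qquad∎$$

### A.2.2 Proof of Theorem 2

Write $x=x_s$. We apply Lemma A.5 with $S=(\log d,\operatorname{sign}D,r)$, taking $\nu$ to be the product of Lebesgue and uniform measures. Every estimator in the theorem is a function of $\{(S_i,\hat\beta_i)\}_{i=1}^n$.

*Step 1: the shift in the slopes.* Let $K_0=c_1^{-p}$, with $c_1$ from Lemma A.4. Fix a nonzero smooth function $\phi:\mathbb R^p\to[0,1]$ with compact support in the nonempty open set

$$\Big\{z:\ \tfrac14<z_1<1,\quad z_1<z_2<\dots<z_p,\quad K_0<\prod_jz_j<2K_0\Big\}.$$

For a large integer $j_0$, put $q=4^{-j_0}$ and $a=q^p$. For a constant $c_0\in(0,1/2]$ to be chosen, set

$$\vartheta=c_0\,a^{x-\alpha_d}\,\phi(\ell/q).$$

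This function lies in $[0,1/2]$, and it vanishes unless the unit belongs to $\mathcal C_{j_0}$ and

$$K_0a<d<2K_0a. \tag{A.8}$$

By Lemma A.4(a),

$$\delta\le Cc_0a^x\,1\{K_0a<d<2K_0a\},\qquad\Delta\ge c\,c_0a^x. \tag{A.9}$$

Here and below, $c$ and $C$ do not depend on $c_0$ or $j_0$.

*Step 2: smoothness.* The slope in Lemma A.5(i) is

$$b(X)=\omega c_0a^{x-\alpha_d}\,\Phi(q^{-1/2}K'X),\qquad\Phi(Z)=\phi(\ell)\,r_1r.$$

The vector $r_1r$ is the first column of the eigenprojection $rr'$. Eigenvalues and eigenprojections are smooth where the eigenvalues are distinct, so $\Phi$ is smooth with compact support. Since $a^{x-\alpha_d}\le a^{s/(2p)}=q^{s/2}$, all derivatives of $b$ up to order $s$ are bounded by $Cc_0$. Both DGPs thus belong to $\mathcal P_s$ when $c_0$ is small.

*Step 3: condition (A.6).* Let $J$ be the largest integer with $4^{-J-1}\ge2C_1K_0a$. Then $4^{-J}\asymp a$. Since $p\ge2$, we have $J>j_0$ for large $j_0$.

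Suppose (A.8) holds and $j_0\le j\le J$. Every $\lambda$ in $\mathcal C_j$ then satisfies $C_1d\le\lambda\le c_1d^{1/p}$. Integrating Lemma A.4(b) over the cell gives

$$\pi_j\ge c\,h_j^\alpha(a/h_j)^\gamma,\qquad h_j=4^{-j}\in[a,a^{1/p}]. \tag{A.10}$$

Hence $2^j\pi_j\ge c\,h_j^{\alpha-1/2}(a/h_j)^\gamma$. The right side is a power of $h_j$, so its minimum over $[a,a^{1/p}]$ is at an endpoint. Therefore

$$2^j\pi_j\ge c\min\{a^{\alpha-1/2},\ a^{\alpha_d-1/(2p)}\}\ge c\,a^x.$$

The last inequality uses $x\ge\alpha-\frac12$ and $x\ge\alpha_d$. Together with (A.9), this proves (A.6) for small $c_0$.

*Step 4: the distance.* By (A.10), $\pi_J\ge ca^\alpha$ on the set (A.8), and this set has $\nu$-measure $\log2$. Lemma A.5(iii) and (A.9) give

$$H^2\le Cc_0^2\,a^{1+2x-\alpha}. \tag{A.11}$$

Fix $c_0$ so small that Steps 2 and 3 hold and $Cc_0^2\le1/4$ in (A.11). Given $n$, let $j_0$ be the smallest integer with $na^{1+2x-\alpha}\le1$. Then $nH^2\le1/4$ and $a^x\asymp n^{-\rho(x)}$. Lemma A.1 and (A.9) complete the proof. ∎

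### A.2.3 Proof of Proposition 1

(a) Let $x=\max\{0,\alpha-\frac12\}$. We apply Lemma A.5 with $S=r$ and $\nu$ uniform.

For small $\lambda$, Lemma A.4(b) applies to every $d\in[\lambda/(2C_1),\lambda/C_1]$. Integrating over this range and over $\mathcal C_j$ shows that $\pi_j\ge c4^{-j\alpha}$ for all $j\ge j_0$, where $j_0$ is now a large fixed integer.

For $J>j_0$, put $a=4^{-J}$ and $\vartheta=c_0a^x\phi(4^{j_0}\ell)$, with $\phi$ as in sub-section A.2.2. Lemma A.4(a) gives $\delta\le Cc_0a^x$ and $\Delta\ge c\,c_0a^x$. For $j_0<j\le J$,

$$2^j\pi_j\ge c4^{-j(\alpha-1/2)}\ge ca^x,$$

so (A.6) holds for small $c_0$. Lemma A.5(iii) again yields (A.11). Take $J$ to be the smallest integer with $na^{1+2x-\alpha}\le1$, and apply Lemma A.1.

(b) Let $h=n^{-1/(1+\alpha)}$. Since $\|r\|=1$, some coordinate $j$ satisfies $E[r_j^21\{\lambda\le h\}]\ge ch^\alpha$. Set

$$\beta=\omega c_0\,r_jr\,1\{\lambda\le h\},\qquad\mu=-T^{-1}\tau_T'X\beta,$$

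and let $u\sim N(0,I_T)$ be independent of $X$. Then $y=KZ\beta+u$. The divergence between the two laws of $(X,y)$ is

$$KL=2E(\beta'\Psi\beta)\le2c_0^2\,hP(\lambda\le h)\le Cc_0^2/n.$$

The $j$-th coordinate of $\beta_0$ differs between them by at least $c\,c_0h^\alpha$. Apply Lemma A.1 with $c_0$ small. ∎

### A.2.4 Proof of Theorem 4

We superpose the constructions at different scales and randomize their signs. This is the usual device for individual lower rates; see Györfi et al. (2002, Chapter 3).

Take $s=0$ in sub-section A.2.2, and fix $c_0$ as there. For each sufficiently large $j_0$, that construction gives numbers $m_l$ which vanish outside the set (A.8). These sets are disjoint for different $j_0$, because consecutive values of $a$ differ by the factor $4^p$.

Give each $j_0$ its own sign $\omega_{j_0}$, and use in (A.7) the sum of the corresponding numbers $m_l$. At most one term of this sum is nonzero for any unit. Steps 1 and 2 of the proof of Lemma A.5 therefore define a DGP $P_{\boldsymbol\omega}\in\mathcal P_0$ for each sequence of signs $\boldsymbol\omega$, and property (ii) of that lemma holds.

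Reversing the single sign $\omega_{j_0}$ changes the first coordinate of $\beta_0$ by $2\Delta$, with $\Delta$ as in (A.9). It changes the law of $(S,\hat\beta)$ only on (A.8), so (A.11) still applies. Let

$$n_{j_0}=\lfloor a^{-(1+2x_0-\alpha)}\rfloor,\qquad g_{j_0}(\boldsymbol\omega)=P_{\boldsymbol\omega}\big(\|\tilde\beta_{n_{j_0}}-\beta_0\|\ge c\,n_{j_0}^{-\rho(x_0)}\big).$$

Draw the signs independently and uniformly. Lemma A.1, applied conditionally on the other signs, gives $Eg_{j_0}(\boldsymbol\omega)\ge1/4$ for a small fixed $c$. Since $0\le g_{j_0}\le1$, the reverse Fatou lemma gives $E\limsup_{j_0}g_{j_0}(\boldsymbol\omega)\ge1/4$. Hence some $\boldsymbol\omega$ has $\limsup_{j_0}g_{j_0}(\boldsymbol\omega)\ge1/4$.

It remains to check the assumptions of PY in Example 1.

- Their Assumption 1 requires centred errors with a conditional covariance bounded below, and moment bounds on the errors and on $\operatorname{adj}\Psi$. These follow from property (ii) and from the fact that $Z$ has moments of all orders.
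- Their Assumption 2(a) holds because $\beta_i$ is bounded.
- Their Assumption 5, on the density and tail of $d$, follows from Lemma A.3.
- Their Assumption 6 holds with $B_i=I_p$ and $g(d)=E(\beta|d)$, provided that $g$ is bounded and continuously differentiable on $(0,\infty)$.

Boundedness of $g$ is immediate. At each scale, the product of the slope function and $f$ is smooth and has compact support in the nonsingular matrices, where $Z\mapsto d$ has a nonzero gradient. The image of the corresponding measure under $Z\mapsto d$ therefore has a smooth density. Only finitely many scales meet any compact subset of $(0,\infty)$, and $d$ has a smooth positive density. Hence $g$ is smooth. ∎

### A.2.5 Proofs of Propositions 2 and 3

**Proposition 2.** By sub-section A.2.2, one of the two DGPs constructed there gives the estimator a mean squared error of at least $cn^{-2\rho(x_s)}$. In that DGP, $\beta_i$ is a function of $X_i$. Given the regressors, the mean squared error of a linear estimator is

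$$\Big\|w_0+\sum_iW_i\beta_i-\beta_0\Big\|^2+\sum_i\operatorname{tr}\{W_i\operatorname{Var}(\xi_i|X_i)W_i'\}.$$

Replace the errors by independent $N(0,3I_T)$ errors. The first term is unchanged, and $\operatorname{Var}(\xi_i|X_i)$ rises to $3\Psi_i^{-1}$. The mean squared error therefore cannot fall. ∎

**Proposition 3.** Fix a coordinate, and write $\beta$ and $\xi$ for that coordinate of $\beta_i$ and $\xi_i$. Let $h=n^{-1/(1+\alpha)}$ and $L=h^{-1/2}$, with $n$ so large that $L\ge2$. Let $\psi$ be the function that clips at $\pm L$.

By symmetry, $E\psi(\xi)=0$. The quantity $\psi(\beta+\xi)-\psi(\xi)-\beta$ is at most one in absolute value, and it vanishes when $|\xi|\le L/2$. By the conditional Chebyshev inequality and (A.3),

$$|E\psi(\beta+\xi)-E\beta|\le E\min\{1,12h/\lambda\}\le Ch^\alpha.$$

By the conditional Jensen inequality and (A.3),

$$E\psi(\beta+\xi)^2\le2+2E\min\{3/\lambda,1/h\}\le Ch^{\alpha-1}.$$

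The mean squared error of the average is thus at most $C(h^{2\alpha}+n^{-1}h^{\alpha-1})\le Cn^{-2\rho(\alpha)}$. ∎
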